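# A short proof of sure screening for grouped predictors under linear model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Niu, Zhang, Liu and Li (2019) showed that marginal least-squares screening retains all relevant groups of predictors with high probability. We prove their theorem by comparing each least-squares fit with the fit given by its population coefficient. This reduces the problem to the lower tail of one scalar average per relevant group, and no random matrix has to be controlled. We assume that the predictors, group sizes and regression function are bounded, that the within-group second-moment matrices are uniformly nonsingular, and that the error has an exponential moment. If the $s$ relevant groups have normalised marginal signal at least $cn^{-\kappa}$ and the threshold is at most a fixed proper fraction of this level, the failure probability is at most $s\exp(-c_1n^{1-\kappa})$. This implies the original bound, in which the power of $n$ is $1-2\kappa$. An example shows that the power $1-\kappa$ and the restriction on the threshold are sharp. For thresholds of order $n^{-\kappa}$, we also recover the bound on the selected model size.

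**KEYWORDS** Group screening; linear model; least squares; sure screening property

**AMS SUBJECT CLASSIFICATIONS** 62J05; 60E15

## 1. Introduction

The indicators that encode a factor, or the basis functions that represent an additive component, are usually kept in a regression model or removed from it together. Penalised methods such as the group LASSO (Yuan & Lin, 2006) are designed for this purpose. When the groups far outnumber the observations, it is useful to discard most of them first by an inexpensive rule, provided that the rule is unlikely to discard a relevant one.

Fan and Lv (2008) called this guarantee the sure screening property and established it for their sure independence screening (SIS) procedure. It was later obtained for generalised linear models (Fan & Song, 2010), additive models (Fan, Feng, & Song, 2011) and a broad class of convex losses (Han, 2019). Procedures that use group structure were studied by Kang, Hong, and Li (2017), Niu, Zhang, Liu, and Li (2019) and Qiu and Ahn (2020). Our subject is the Group-SIS procedure of Niu et al. for the model

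$$
Y=\sum_{j=1}^{J}\boldsymbol X_j^{\mathrm T}\boldsymbol\beta_j+\varepsilon, \tag{1}
$$

in which the $j$th group $\boldsymbol X_j=(X_{j1},\ldots,X_{jp_j})^{\mathrm T}$ has $p_j$ members and $\varepsilon$ is a centred error.

Like Fan et al. (2011), Niu et al. prove sure screening by showing that all sample utilities are close to their population values. They use three lemmas, on the sample cross-moment vectors, the sample Gram matrices and their extreme eigenvalues. They then expand a quadratic form in an inverse random matrix and estimate three error terms. Fan and Song (2010) and Han (2019) take another route, starting from an exponential bound for the fitted marginal coefficients.

Our proof of sure screening needs none of these steps. A relevant group can be lost only if its sample utility is too small. That utility is a maximum over coefficient vectors, so any fixed vector gives a lower bound for it. With the population coefficient, the lower bound is an average of independent variables whose mean is exactly the population utility. One application of Markov's exponential inequality finishes the proof.

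The ingredients have precedents. Comparing an empirical minimiser with a population minimiser is the usual basic inequality of least-squares theory. The closest use of such a comparison in screening that we know is by Klusowski and Tian (2020). They bound the utility of an optimal decision stump from below through the sample covariance of the response with a normalised fixed function of the predictor. Our exponent comes from the fact that the fluctuations of a squared-loss difference are controlled by its mean, an idea familiar from Lee, Bartlett, and Williamson (1996). Fan and Song (2010) already noted that only the relevant predictors need enter the union bound. For a fixed number of basis functions and bounded or sub-Gaussian scores, Han (2019, Theorem 3.3.1) already has an exponent of order $n$ times the minimum signal. Our contribution is the reduction to a single average, which gives this order directly under the conditions of Niu et al.

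Section 2 describes the procedure and the comparison inequality. Section 3 states the theorems, Section 4 examines the sharpness of the sure screening bound, and Section 5 concludes. The appendices contain the proofs.

## 2. Group SIS and a comparison inequality

### 2.1. Marginal utility of a group

Let $(\boldsymbol x_{i1},\ldots,\boldsymbol x_{iJ},y_i)$, $i=1,\ldots,n$, be independent copies of $(\boldsymbol X_1,\ldots,\boldsymbol X_J,Y)$. Write $\boldsymbol y=(y_1,\ldots,y_n)^{\mathrm T}$, and let $\boldsymbol x_j$ be the $n\times p_j$ matrix with rows $\boldsymbol x_{ij}^{\mathrm T}$. Let $\hat{\boldsymbol\gamma}_j$ minimise the Euclidean norm $\|\boldsymbol y-\boldsymbol x_j\boldsymbol\gamma\|$. The sample utility of group $j$ is

$$
\|\hat\upsilon_{nj}\|_n^2=\frac1n\|\boldsymbol x_j\hat{\boldsymbol\gamma}_j\|^2 .
$$

It does not depend on the choice of minimiser, and it equals $n^{-1}\boldsymbol y^{\mathrm T}\boldsymbol x_j(\boldsymbol x_j^{\mathrm T}\boldsymbol x_j)^{-1}\boldsymbol x_j^{\mathrm T}\boldsymbol y$ whenever the inverse exists. Given a threshold $\pi_n$, Group-SIS selects

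$$
\hat{\mathcal M}_\kappa=\bigl\{1\le j\le J:\ \|\hat\upsilon_{nj}\|_n^2\ge p_j\pi_n\bigr\}.
$$

### 2.2. Comparison with a fixed coefficient

By Pythagoras' theorem, $n\|\hat\upsilon_{nj}\|_n^2=\|\boldsymbol y\|^2-\|\boldsymbol y-\boldsymbol x_j\hat{\boldsymbol\gamma}_j\|^2$. Since $\hat{\boldsymbol\gamma}_j$ minimises the residual sum of squares,

$$
\|\hat\upsilon_{nj}\|_n^2\ \ge\ \frac1n\sum_{i=1}^n\bigl\{y_i^2-(y_i-\boldsymbol x_{ij}^{\mathrm T}\boldsymbol\gamma)^2\bigr\}
\qquad\text{for every }\boldsymbol\gamma\in\mathbb R^{p_j}. \tag{2}
$$

This is the only property of the sample utility needed for sure screening.

## 3. Theoretical properties

Let $\mathcal M_*=\{j:\boldsymbol\beta_j\ne0\}$ be the set of relevant groups. Put $\boldsymbol X=(\boldsymbol X_1^{\mathrm T},\ldots,\boldsymbol X_J^{\mathrm T})^{\mathrm T}$, $\boldsymbol\Sigma=E\boldsymbol X\boldsymbol X^{\mathrm T}$ and $\Sigma_j=E\boldsymbol X_j\boldsymbol X_j^{\mathrm T}$. The population coefficient, fit and utility of group $j$ are

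$$
\boldsymbol\gamma_j=\Sigma_j^{-1}E\boldsymbol X_jY,\qquad
\upsilon_j=\boldsymbol X_j^{\mathrm T}\boldsymbol\gamma_j,\qquad
\|\upsilon_j\|^2=E\upsilon_j^2 .
$$

These definitions give

$$
\|\upsilon_j\|^2=\boldsymbol\gamma_j^{\mathrm T}\Sigma_j\boldsymbol\gamma_j=E\upsilon_jY. \tag{3}
$$

Throughout, we keep the standing assumptions of Niu et al. that $p_j\le K$ and $|X_{jk}|\le M_0$ for all $j,k$. The remaining conditions are as follows. All constants are positive and independent of $n$.

(i) $\|\upsilon_j\|^2/p_j\ge cn^{-\kappa}$ for every $j\in\mathcal M_*$, where $0<\kappa<1$.

(ii) $|\sum_{j=1}^J\boldsymbol X_j^{\mathrm T}\boldsymbol\beta_j|\le M_1$ almost surely.

(iii) $E\exp|\varepsilon|\le M_2$.

(iv) $\lambda_{\min}(\Sigma_j)\ge\tau_1$ for every $j$.

Each condition follows from the one with the same number in Niu et al., who also require $\kappa<1/2$, exponential moments of every order and an upper eigenvalue bound. Define

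$$
A=e^{M_1}M_2,\qquad L=M_0\sqrt{K/\tau_1},\qquad D=Ae^{L\sqrt A}.
$$

Since $u^2\le e^{|u|}$ for real $u$, conditions (ii) and (iii) give

$$
EY^2\le Ee^{|Y|}\le A. \tag{4}
$$

**Theorem 3.1.** *Assume* (i)–(iv), *and let $\pi_n\le\theta cn^{-\kappa}$ for a fixed $\theta\in(0,1)$. Put $c_1=(1-\theta)^2c/(16L^2D)$. Then, for every $n\ge1$,*

$$
P\{\mathcal M_*\subset\hat{\mathcal M}_\kappa\}
\ \ge\ 1-|\mathcal M_*|\exp\{-c_1n^{1-\kappa}\}
\ \ge\ 1-4\sum_{j=1}^J(p_j+p_j^2)\exp\{-c_1n^{1-2\kappa}\}.
$$

The last expression is the bound in Theorem 3.1 of Niu et al. The middle one shows that sure screening holds whenever $\log|\mathcal M_*|=o(n^{1-\kappa})$, however many irrelevant groups there are.

**Remark 3.1.** The original statement leaves $\pi_n$ unspecified. Its proof allows an estimation error of $cn^{-\kappa}$ and then takes $\pi_n\le2cn^{-\kappa}$, which requires the signal in (i) to be read as $3cn^{-\kappa}$. Under that reading, the original result is covered by the case $\theta=2/3$ above. With (i) as printed, the conclusion is false for $\pi_n=2cn^{-\kappa}$, and even for $\pi_n=cn^{-\kappa}$, as Section 4 shows. Theorem 3.1 therefore covers every positive threshold constant for which the assertion is true.

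The companion result limits the number of selected groups. It needs a lower bound on the threshold, but no signal condition.

**Theorem 3.2.** *Assume* (ii)–(iv), *and let $\pi_n\ge an^{-\kappa}$ for fixed $a>0$ and $0<\kappa<1$. Put $c_0=8A/(\tau_1a)$. There is a constant $c_2>0$ such that, for every $n\ge1$,*

$$
P\{|\hat{\mathcal M}_\kappa|\le c_0n^\kappa\lambda_{\max}(\boldsymbol\Sigma)\}
\ \ge\ 1-2\sum_{j=1}^J(p_j+p_j^2)\exp\{-c_2n^{1-\kappa}\}.
$$

This implies the bound in Theorem 3.2 of Niu et al. Under (i)–(iv) with $\pi_n=\theta cn^{-\kappa}$ and $0<\theta<1$, both theorems apply with the common constant $\min(c_1,c_2)$. Their conclusions then hold together with probability tending to one if $\log J=o(n^{1-\kappa})$.

## 4. An example on sharpness

**Example 4.1.** Take $J=p_1=1$ and $Y=\beta X+\varepsilon$, where $\beta=\sqrt c\,n^{-\kappa/2}$, $X$ is uniform on $[-\sqrt3,\sqrt3]$, and $\varepsilon$ is standard normal and independent of $X$. Then $\|\upsilon_1\|^2=cn^{-\kappa}$ and (i)–(iv) hold. For $\kappa<1/2$, the original conditions hold as well. Write

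$$
\rho=\sqrt n\,\beta,\qquad
S=\Bigl(\frac1n\sum_{i=1}^nx_i^2\Bigr)^{1/2},\qquad
Z=\frac{1}{\sqrt n\,S}\sum_{i=1}^nx_i\varepsilon_i .
$$

Here $\rho\to\infty$, the variable $Z$ is standard normal and independent of $S$, and $n\|\hat\upsilon_{n1}\|_n^2=(\rho S+Z)^2$. With $\pi_n=\theta cn^{-\kappa}$, the relevant group is missed with probability

$$
q_n=P\{|\rho S+Z|<\sqrt\theta\,\rho\}.
$$

Since $|S-1|\le|S^2-1|=O_P(n^{-1/2})$ and $\beta\to0$, we have $\rho S=\rho+o_P(1)$. Hence $q_n\to1/2$ if $\theta=1$, and $q_n\to1$ if $\theta>1$. The restriction $\theta<1$ is therefore necessary.

Now let $0<\theta<1$. Given $S$, which is at most $\sqrt3$, a miss occurs when $Z$ falls in an interval of length $2\sqrt\theta\rho$ contained in $[-3\rho,3\rho]$. Thus, for large $n$,

$$
q_n\ge\frac{2\sqrt\theta\,\rho}{\sqrt{2\pi}}\,e^{-9\rho^2/2}\ge\exp\Bigl\{-\frac92\,cn^{1-\kappa}\Bigr\}.
$$

So the power $1-\kappa$ in Theorem 3.1 cannot be increased.

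## 5. Concluding remarks

Sure screening requires only a lower bound on the utilities of the relevant groups, and the optimality of least squares supplies one. Sample Gram matrices enter only in the separate problem of bounding the model size. The linear model is used only through (4), so both theorems hold for any response satisfying (4), with $\mathcal M_*$ any set of groups satisfying (i). We have not optimised the constants. Like the original theorems, our results concern a single screening step with a prescribed threshold and do not address the iterative algorithms.

## Appendix 1. One lemma

We use a standard form of the bound of Chernoff (1952) and include its proof.

**Lemma A.1.** *Let $\bar W$ be the average of $n$ independent copies of a real random variable $W$ with $Ee^{|W|/\sigma}\le C$, where $\sigma>0$. For $0\le d\le2C\sigma$,*

$$
P\{\bar W\le EW-d\}\le\exp\Bigl\{-\frac{nd^2}{4C\sigma^2}\Bigr\}.
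$$

**Proof.** By rescaling, assume $\sigma=1$, and put $t=d/(2C)\in[0,1]$. The exponential series gives $e^{-tW}\le1-tW+t^2e^{|W|}$, so $Ee^{-tW}\le\exp\{-tEW+t^2C\}$. By Markov's inequality and independence,

$$
P\{\bar W\le EW-d\}\le e^{nt(EW-d)}\bigl(Ee^{-tW}\bigr)^n\le e^{-n(td-t^2C)}=e^{-nd^2/(4C)}. \qquad\blacksquare
$$

## Appendix 2. Proof of Theorem 3.1

Fix $j\in\mathcal M_*$, and put

$$
\mu=\|\upsilon_j\|^2>0,\qquad W=Y^2-(Y-\upsilon_j)^2=\upsilon_j(2Y-\upsilon_j).
$$

By (3), $EW=\mu$. If group $j$ is missed, then (2) with $\boldsymbol\gamma=\boldsymbol\gamma_j$ and condition (i) show that the sample average of $W$ satisfies

$$
\bar W\le\|\hat\upsilon_{nj}\|_n^2<p_j\pi_n\le\theta\mu. \tag{A1}
$$

We next bound $|W|$. By (3) and (iv), $\tau_1\|\boldsymbol\gamma_j\|^2\le\mu$, so $|\upsilon_j|\le\|\boldsymbol X_j\|\,\|\boldsymbol\gamma_j\|\le L\sqrt\mu$. Also $\mu=EW\le EY^2\le A$. Hence

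$$
|W|\le2L\sqrt\mu\,\bigl(|Y|+L\sqrt A\bigr),
$$

and (4) gives $Ee^{|W|/\sigma}\le D$ for $\sigma=2L\sqrt\mu$.

Apply Lemma A.1 with $C=D$ and $d=(1-\theta)\mu$. This is allowed because $d\le E|W|\le D\sigma$. By (A1),

$$
P\{j\notin\hat{\mathcal M}_\kappa\}\le\exp\Bigl\{-\frac{(1-\theta)^2\,n\mu}{16L^2D}\Bigr\}\le\exp\{-c_1n^{1-\kappa}\}.
$$

Summing over $j\in\mathcal M_*$ proves the first inequality of the theorem. The second follows from $|\mathcal M_*|\le J$ and $n^{1-\kappa}\ge n^{1-2\kappa}$. ∎

## Appendix 3. Proof of Theorem 3.2

We use the counting argument of Fan and Song (2010) and Fan et al. (2011), which Niu et al. also follow. Write $\boldsymbol b_j=E\boldsymbol X_jY$, $\hat{\boldsymbol b}_j=\boldsymbol x_j^{\mathrm T}\boldsymbol y/n$ and $\hat\Sigma_j=\boldsymbol x_j^{\mathrm T}\boldsymbol x_j/n$. Set

$$
\sigma=\max(M_0,M_0^2),\qquad
d_0=\min\Bigl\{\sigma,\ \frac{\tau_1}{2K},\ \sqrt{\frac{\tau_1a}{8}}\Bigr\},\qquad
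d=d_0n^{-\kappa/2},\qquad
c_2=\frac{d_0^2}{4eA\sigma^2}.
$$

By (4), each product $W=X_{jk}Y$ or $W=X_{jk}X_{jl}$ satisfies $Ee^{|W|/\sigma}\le eA$. Apply Lemma A.1 to these products and their negatives. Outside an event of probability at most $2\sum_j(p_j+p_j^2)\exp\{-c_2n^{1-\kappa}\}$, every entry of every $\hat{\boldsymbol b}_j-\boldsymbol b_j$ and $\hat\Sigma_j-\Sigma_j$ has absolute value at most $d$.

In that case $\lambda_{\min}(\hat\Sigma_j)\ge\tau_1-p_jd\ge\tau_1/2$ for every $j$. Since $d^2\le\tau_1\pi_n/8$, it follows that

$$
\|\hat\upsilon_{nj}\|_n^2=\hat{\boldsymbol b}_j^{\mathrm T}\hat\Sigma_j^{-1}\hat{\boldsymbol b}_j
\le\frac4{\tau_1}\bigl(\|\boldsymbol b_j\|^2+p_jd^2\bigr)
\le\frac4{\tau_1}\|\boldsymbol b_j\|^2+\frac{p_j\pi_n}{2}.
$$

Every selected group therefore has $\|\boldsymbol b_j\|^2\ge\tau_1\pi_n/8$.

Finally, let $\boldsymbol b=E\boldsymbol XY$. The Cauchy–Schwarz inequality and (4) give

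$$
\|\boldsymbol b\|^2=E\{(\boldsymbol b^{\mathrm T}\boldsymbol X)Y\}\le\|\boldsymbol b\|\sqrt{A\lambda_{\max}(\boldsymbol\Sigma)},
$$

so $\sum_j\|\boldsymbol b_j\|^2=\|\boldsymbol b\|^2\le A\lambda_{\max}(\boldsymbol\Sigma)$. Consequently, outside the same event,

$$
|\hat{\mathcal M}_\kappa|\le\frac{8A\lambda_{\max}(\boldsymbol\Sigma)}{\tau_1\pi_n}\le c_0n^\kappa\lambda_{\max}(\boldsymbol\Sigma). \qquad\blacksquare
$$
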